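# The price of causality in nonuniform detectability: a sharp exponential lower bound for observer gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$-dimensional linear time-varying systems with measurable, locally bounded coefficients. Suppose that some observer gain makes the error transition matrix and the response to measurement noise satisfy a nonuniform exponential estimate with constant $M$. We determine what is lost when the gain must be computed from the past of the coefficients. There is a causal design that keeps both exponents and has constant $9^{n-1}M$. For $M>\sqrt n$ and unit noise weight, no deterministic causal design guarantees a smaller constant. If only the transition matrix is evaluated, and $n\ge2$, the constant is still at least $9^{n-2}\sqrt{M^2-n}$, however large the gains may be. Both lower bounds already hold on uniformly completely observable systems with one output and piecewise constant coefficients. For uniform estimates, they also survive any fixed preview of the coefficients.

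## 1. Introduction

This article concerns the systems

$$\dot x(t)=A(t)x(t),\qquad y(t)=C(t)x(t),\qquad t\in\mathbb R,\tag{1.1}$$

with state $x(t)\in\mathbb R^n$ and output $y(t)\in\mathbb R^m$, and their observers

$$\dot{\hat x}=A(t)\hat x+L(t)[y-C(t)\hat x].\tag{1.2}$$

The matrix functions $A$, $C$ and $L$ are always measurable and bounded on bounded intervals. We ask how good a gain can be if $L(t)$ has to be chosen without knowing the coefficients after time $t$.

The Euclidean norm and its operator norm are $|\cdot|$ and $\|\cdot\|$. A subscript $1$ or $\infty$ indicates the $\ell^1$ or $\ell^\infty$ version. The standard basis vectors are $\mathbf e_j$. We write $\Phi_A$ for the transition matrix of the plant and $\Phi_L$ for that of the error equation

$$\dot e=[A(t)-L(t)C(t)]e.\tag{1.3}$$

### 1.1. Detectability

Following Huerta and Monzón [6], the system (1.1) is *nonuniformly exponentially detectable* (NUED) if some gain satisfies

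$$\|\Phi_L(t,s)\|\le Me^{\delta|s|}e^{-\beta(t-s)},\qquad s\le t,\tag{1.4}$$

with $\beta>0$ and $\delta\ge0$. They introduce nonuniform complete observability (NUCO), which extends Kalman's uniform complete observability (UCO) [9]. Their main theorem states that NUCO implies NUED; see, however, Subsection 4.4. A converse under further hypotheses is studied in [7].

For bounded coefficients, uniform detectability is characterized by a Riccati equation [14], and stabilizability by finite cost conditions [1]. For time-invariant systems, detectability is equivalent to an input/output-to-state estimate in finite dimension [10]. The corresponding output-to-state characterization fails in Banach spaces [4].

### 1.2. Causality

The gain in [6] is obtained by applying the Riccati feedback of [8] to the dual system $(A^T(-t),C^T(-t))$. Because time is reversed, the Riccati equation becomes a filtering equation, which is integrated forward. The resulting $L(t)$ uses only past coefficients. This is essential when the coefficients are themselves measured during operation.

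The definition (1.4) has no such restriction, and the gain that certifies it may anticipate the whole future. Comparing the two kinds of gain tells us how far the construction of [6] can be improved, whether by tuning the Riccati equation or by replacing it with another causal method.

### 1.3. Novelty of this work

The main result, Theorem 2, makes this comparison exactly. Suppose that some gain has constant $M$, in the sense that both (1.4) and the analogous estimate for $\Phi_L(t,s)L(s)$ hold. If $M>\sqrt n$, the best constant that a deterministic causal design can guarantee is

$$9^{\,n-1}M .$$

If $n\ge2$ and the design is judged by (1.4) alone, the best constant lies between $9^{n-2}\sqrt{M^2-n}$ and $9^{n-1}M$. Each system used in the lower bound is UCO and has bounded coefficients, with bounds that depend on the system.

The matching design is given in Theorem 1. It needs neither observability nor bounded growth. For disturbances measured in weighted $L^1$ norms, its worst-case error is at every time within a factor $9^{n-1}$ of that of any estimator, linear or not.

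We know of no earlier lower bound of this kind. The peaking phenomenon [15] is the overshoot caused by demanding fast decay. Here the decay rate is fixed, and a gain with small overshoot exists. Lower bounds for monotone online ellipsoidal approximation [11] are closer in spirit, but they grow with an aspect ratio, whereas our factor depends only on $n$.

Several ingredients have known origins:

- Proposition 1 i) is the two-point argument of optimal recovery [12].
- The value function in Section 3 is an $L^1$ version of Mortensen's [13].
- Moving frames that make the error equation triangular appear in [5, 16].
- Exchanging basis vectors to increase a determinant is the method used for barycentric spanners [2].

No theorem of [6, 7, 8] is used in the proofs.

### 1.4. Structure of the article

Section 2 defines designs and gives a bound valid for all estimators. Section 3 constructs the causal gain. Section 4 states and proves the main result, and ends with a counterexample concerning NUCO. Section 5 lists some open questions.

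## 2. Observer designs: basic notions and preliminaries

Fix $\beta>0$, $\delta\ge0$ and a measurable, locally bounded *noise weight* $\gamma:\mathbb R\to[0,\infty)$.

**Definition 1.** A gain $L$ *has constant $M$* for the pair $(A,C)$ if (1.4) holds and, for every $t$,

$$\|\Phi_L(t,s)L(s)\|\le M\gamma(s)e^{\delta|s|}e^{-\beta(t-s)}\qquad\text{for almost all }s\le t.\tag{2.1}$$

We denote by $\mathcal D_n(M)$ the class of $n$-dimensional pairs admitting such a gain.

The kernel in (2.1) carries measurement noise to the estimation error. Since (1.4) implies (2.1) with $\gamma=\|L\|$, a pair is NUED exactly when it belongs to $\mathcal D_n(M)$ for some $M,\beta,\delta,\gamma$.

**Definition 2.** Let $h\ge0$. A *design with preview $h$* on a class of pairs is a map that assigns a gain to each pair and has the following property. Whenever two pairs agree almost everywhere on $(-\infty,t+h]$, their gains agree almost everywhere on $(-\infty,t]$. A design with preview $0$ is *causal*.

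A design may use the values of $M,\beta,\delta,\gamma$. We impose no continuity, no computability and no common bound on its gains.

Now let $q>0$ be continuous, and let $r\ge0$ be measurable and locally bounded. For $z$ absolutely continuous on $[s,t]$, put

$$\mathcal J_{s,t}(z)=q(s)|z(s)|+\int_s^t\big(q\,|\dot z-Az|+r\,|Cz|\big)\,d\tau,$$

$$\mathcal R(t)=\sup\{|z(t)|:\ s\le t,\ \mathcal J_{s,t}(z)\le1\}.$$

To interpret $\mathcal R$, consider $\dot x=Ax+f$, $y=Cx+v$ on $[s,t]$, with data satisfying

$$q(s)|x(s)|+\int_s^t(q|f|+r|v|)\,d\tau\le1.\tag{2.2}$$

An *estimator* assigns, for each $s\le t$, a vector $\hat x(t)$ to each output on $[s,t]$. Its *worst-case error at $t$* is the supremum of $|x(t)-\hat x(t)|$ over $s\le t$ and all data satisfying (2.2).

**Proposition 1.**

i) Every estimator has worst-case error at least $\mathcal R(t)$ at time $t$.

ii) Let $q(t)=e^{\beta t+\delta|t|}$ and $r=\gamma q$. If $(A,C)\in\mathcal D_n(M)$, then $\mathcal R(t)\le Me^{-\beta t}$.

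*Proof.* i) Suppose $\mathcal J_{s,t}(z)\le1$. The two choices $x=\pm z$, $f=\pm(\dot z-Az)$, $v=\mp Cz$ satisfy (2.2) and both give $y=0$. For one of them the error is at least $|z(t)|$.

ii) Let $L$ have constant $M$, and write $\dot z=(A-LC)z+(\dot z-Az)+LCz$. Variation of constants gives $|z(t)|\le Me^{-\beta t}\mathcal J_{s,t}(z)$. ∎

**Remark 1.** Choose, among the trajectories compatible with the output, one that minimizes the left side of (2.2) to within $\varepsilon$. Its difference $z$ from the true trajectory has $\mathcal J_{s,t}(z)\le2+\varepsilon$. This gives a causal estimator with error at most $(2+\varepsilon)\mathcal R(t)$. The exponential loss in Section 4 therefore comes from requiring causality together with the structure (1.2).

## 3. A causal observer

**Theorem 1.** Fix $q$ and $r$. On the class of pairs for which $\mathcal R$ is locally bounded, there is a causal design such that, for every $t$,

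$$\|\Phi_L(t,s)\|\le9^{n-1}\mathcal R(t)q(s),\qquad \|\Phi_L(t,s)L(s)\|\le9^{n-1}\mathcal R(t)r(s).\tag{3.1}$$

The first inequality holds for all $s\le t$ and the second for almost all $s\le t$. In particular, the observer (1.2) started from $\hat x(s)=0$ has worst-case error at most $9^{n-1}\mathcal R(t)$.

A gain $\tilde L$ for $(A,rC)$ gives the gain $r\tilde L$ for $(A,C)$, with the same error equation. We may therefore assume $r=1$ throughout this section. We first work on a half-line $[t_0,\infty)$, with a tolerance $\eta\in(0,1]$.

### 3.1. The value function

For $t\ge t_0$, let

$$V_t(x)=\inf\{\mathcal J_{t_0,t}(z):z(t)=x\}.$$

This depends only on the coefficients on $[t_0,t]$.

**Lemma 1.**

i) If $z$ is absolutely continuous and $t_0\le s\le t$, then
$$V_t(z(t))\le V_s(z(s))+\int_s^t(q|\dot z-Az|+|Cz|)\,d\tau.$$

ii) Each $V_t$ is a norm, with $V_t(x)\le q(t)|x|$ and $|x|\le\mathcal R(t)V_t(x)$. The map $(t,x)\mapsto V_t(x)$ is continuous.

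iii) Suppose $z$ is absolutely continuous and $\dot z=Az-\mu z+w$ almost everywhere, where $\mu$ is a scalar function. Then $F(t)=V_t(z(t))$ is differentiable almost everywhere, $F(t)-F(s)\le\int_s^tF'$ for $s\le t$, and
$$F'\le-\mu F+V_t(w)+|Cz|\quad\text{almost everywhere.}$$

*Proof.* Statement i) follows by concatenating paths.

For ii), $V_t$ is a seminorm because $\mathcal J_{t_0,t}$ is one. The definition of $\mathcal R$ gives $|x|\le\mathcal R(t)V_t(x)$, so it is a norm. We have $V_{t_0}(x)=q(t_0)|x|$. For $t>t_0$, take a path that vanishes until $t-\sigma$ and then moves linearly to $x$. Letting $\sigma\downarrow0$ gives $V_t(x)\le q(t)|x|$.

To prove continuity, let $s\le t$ lie in a compact interval. By i),

$$V_t(\Phi_A(t,s)x)\le V_s(x)+O(t-s)|x|.$$

Conversely, if $z(t)=\Phi_A(t,s)x$, then $x=z(s)+\int_s^t\Phi_A(s,\tau)(\dot z-Az)\,d\tau$. Hence

$$V_s(x)\le\Big(\max_{s\le\tau\le t}\frac{q(s)\|\Phi_A(s,\tau)\|}{q(\tau)}\Big)V_t(\Phi_A(t,s)x).$$

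The maximum tends to $1$ uniformly as $t-s\to0$. Together with $V_t\le q(t)|\cdot|$, these two estimates give continuity.

For iii), statement i) shows that $F$ is the sum of an absolutely continuous function and a nonincreasing one. This gives the first two assertions. For almost every $t$,

$$\Phi_A(t,t+\sigma)z(t+\sigma)=(1-\sigma\mu(t))z(t)+\sigma w(t)+o(\sigma).$$

Apply i) on $[t,t+\sigma]$ to the solution of $\dot x=Ax$ ending at $z(t+\sigma)$. If $t$ is also a Lebesgue point of $C$, we get

$$F(t+\sigma)\le(1-\sigma\mu(t))F(t)+\sigma V_t(w(t))+\sigma|C(t)z(t)|+o(\sigma).\qquad∎$$

### 3.2. Frames

Put $\alpha_k=3^{n-k}$ for $1\le k\le n$, and

$$a_1=\alpha_1,\quad\theta_1=1,\qquad a_k=2\alpha_k,\quad\theta_k=3^{2k-3}\quad(2\le k\le n).$$

Then $\sum_{j\le k}\theta_ja_j=3^{n+k-2}$, and for every $k$

$$\alpha_k=1+\sum_{j>k}a_j,\qquad\theta_k(a_k-\alpha_k)=\sum_{j<k}\theta_ja_j,\qquad\sum_{j=1}^n\theta_ja_j=9^{n-1}.\tag{3.2}$$

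A *frame at time $t$* is a basis $b=(b_1,\dots,b_n)$ with $V_t(b_k)\le1$ for all $k$. Define

$$W_b\Big(\sum_k\xi_kb_k\Big)=\sum_k\theta_k|\xi_k|,\qquad
\kappa_t(b)=\max\Big\{\frac{|\xi_k|}{a_k}:\ 1\le k\le n,\ V_t\Big(\sum_j\xi_jb_j\Big)\le1\Big\}.$$

Since $\theta_k\ge1$, the last identity in (3.2) gives

$$V_t\le W_b\le9^{n-1}\kappa_t(b)\,V_t.\tag{3.3}$$

The next lemma repairs a frame that has become too degenerate.

**Lemma 2.** There is $\zeta>1$, depending only on $n$ and $\eta$, with the following property. If $b$ is a frame at time $t$ and $\kappa_t(b)\ge1+\eta$, then there is a frame $b'$ at time $t$ with $W_{b'}\le W_b$ and $|\det b'|\ge\zeta|\det b|$.

*Proof.* Let $(k,\xi)$ attain $\kappa=\kappa_t(b)$. To make the choice definite, take the lexicographically least maximizer. Then $|\xi_k|=\kappa a_k$ and $|\xi_j|\le\kappa a_j$ for all $j$. The nonzero vector $u=\sum_{j\le k}(\xi_j/\xi_k)b_j$ satisfies

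$$V_t(u)\le\frac{1+\kappa\sum_{j>k}a_j}{\kappa a_k}\le\frac{\alpha_k-\eta/(1+\eta)}{a_k}.$$

Replace $b_k$ by $b_k'=u/V_t(u)$ and keep the other vectors. The determinant is divided by $V_t(u)$. This number is bounded away from $1$, because $\alpha_k\le a_k\le3^n$.

Moreover, $b_k=V_t(u)b_k'-\sum_{j<k}(\xi_j/\xi_k)b_j$. By (3.2),

$$W_{b'}(b_k)\le\frac{\theta_k\alpha_k+\sum_{j<k}\theta_ja_j}{a_k}=\theta_k.$$

Also $W_{b'}(b_j)=\theta_j$ for $j\ne k$. The triangle inequality now gives $W_{b'}\le W_b$. ∎

### 3.3. Proof of Theorem 1

*Step 1: motion of the frame.* Put

$$\varepsilon(t)=\eta\,3^{-n}e^{-2|t|},\qquad y_k=Cb_k,\qquad u_k=\frac{y_k}{\max\{|y_k|,\varepsilon\}}.$$

Then $|u_k|\le1$ and $\langle u_k,y_k\rangle\ge|y_k|-\varepsilon$. Starting from a frame, solve

$$\dot b_k=Ab_k-\alpha_k|y_k|\,b_k-\sum_{j>k}a_j\langle u_j,y_k\rangle\,b_j,\qquad1\le k\le n,\tag{3.4}$$

and use the gain

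$$L=\sum_{k=1}^na_k\,b_ku_k^T.\tag{3.5}$$

The right side of (3.4) is measurable in $t$ and locally Lipschitz in $b$, locally uniformly in $t$. There is thus a unique local solution.

We claim that $F_k=V_t(b_k)\le1$ for all $k$. Suppose this holds for all $j>k$. Lemma 1 iii) and (3.2) give

$$F_k'\le|y_k|\Big(1+\sum_{j>k}a_j-\alpha_kF_k\Big)=\alpha_k|y_k|(1-F_k).$$

So the continuous function $F_k$ is nonincreasing on every interval where it exceeds $1$. It therefore stays at most $1$, and the claim follows by downward induction.

By Lemma 1 ii), $|b_k(t)|\le\mathcal R(t)$, so the solution does not blow up. Liouville's formula gives

$$\frac d{dt}\log|\det b|=\operatorname{tr}A-\sum_k\alpha_k|y_k|.\tag{3.6}$$

Hence $b$ remains a frame.

*Step 2: the error.* Write a solution of (1.3) as $e=\sum_k\xi_kb_k$. Substituting (3.4) and (3.5) yields the triangular system

$$\dot\xi_j=\alpha_j|y_j|\xi_j-a_j\sum_{k\ge j}\langle u_j,y_k\rangle\xi_k.$$

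Therefore, almost everywhere,

$$\frac d{dt}W_b(e)\le\sum_k|\xi_k|\,|y_k|\Big(\sum_{j<k}\theta_ja_j-\theta_k(a_k-\alpha_k)\Big)+\varepsilon\sum_k\theta_ka_k|\xi_k|\le3^n\varepsilon\,W_b(e),\tag{3.7}$$

since each bracket vanishes by (3.2).

*Step 3: exchanges.* Start at $t_0$ with $b_k=\mathbf e_k/q(t_0)$. Whenever $\kappa_t(b)\ge1+\eta$, apply Lemma 2 repeatedly until $\kappa_t(b)<1+\eta$. Between these times follow (3.4), along which $\kappa_t(b)$ is continuous.

On a compact interval, $|\det b|$ is bounded above and the right side of (3.6) is bounded below. Every exchange multiplies $|\det b|$ by at least $\zeta$. So only finitely many exchanges occur on that interval. We obtain a right-continuous frame on $[t_0,\infty)$ with $\kappa_t(b)<1+\eta$. The associated gain (3.5) is causal.

Exchanges do not increase $W_b$, and $\int_{\mathbb R}3^n\varepsilon=\eta$. Thus (3.7), (3.3) and Lemma 1 ii) give

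$$|\Phi_L(t,s)x|\le e^{\eta}\,\mathcal R(t)\,W_{b(s)}(x),\qquad t_0\le s\le t.$$

From (3.3) and (3.5),

$$W_{b(s)}(x)\le(1+\eta)9^{n-1}q(s)|x|,\qquad W_{b(s)}(L(s)y)\le9^{n-1}|y|.$$

This proves (3.1) for $t_0\le s\le t$, with an extra factor $e^{2\eta}$.

*Step 4: the whole line.* Let $L_i$ be the gain just constructed for $t_0=-i$ and $\eta=1/i$, extended by zero to the left. Taking $s=t$ above gives $\|L_i(t)\|\le e^29^{n-1}\mathcal R(t)$.

Fix one free ultrafilter on $\mathbb N$, the same for all pairs. Along it, $L_i$ has a weak-* limit $L$ in $L^\infty$ of every compact interval. The restriction of $L$ to $(-\infty,t]$ is determined by the restrictions of the $L_i$, so this design is causal.

The matrices $\Phi_{L_i}$ are uniformly bounded and equi-Lipschitz on compact squares. They therefore converge locally uniformly along the ultrafilter. Passing to the limit in their integral equations identifies the limit as $\Phi_L$. For fixed $t$, it follows that $\Phi_{L_i}(t,\cdot)L_i$ converges weak-* to $\Phi_L(t,\cdot)L$. Both inequalities in (3.1) pass to the limit.

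Finally, for the disturbed system the error solves $\dot e=(A-LC)e+f-Lv$ with $e(s)=x(s)$. The last assertion follows from (3.1) and (2.2). ∎

## 4. Causality and detectability: main result

Let $\mathcal U_n(M)$ consist of the $n$-dimensional pairs that satisfy all of the following:

- they have one output;
- their coefficients are piecewise constant, with finitely many pieces;
- they are UCO on $\mathbb R$;
- they admit a bounded gain with constant $M$ for the parameters $\beta$, $\delta=0$, $\gamma=1$.

When $\gamma=1$, we have $\mathcal U_n(M)\subset\mathcal D_n(M)$ for every $\delta\ge0$.

**Theorem 2.** Let $\beta>0$ and $\delta\ge0$.

i) For every $\gamma$, there is a causal design, independent of $M$, whose gain has constant $9^{n-1}M$ for every pair in $\mathcal D_n(M)$.

Now let $\gamma=1$ and $M>\sqrt n$. Consider any design with preview $h$ on $\mathcal U_n(M)$, where $h=0$ or $\delta=0$.

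ii) If all its gains have constant $K$, then $K\ge9^{n-1}M$.

iii) If $n\ge2$ and all its gains satisfy (1.4) with $K$ in place of $M$, then $K\ge9^{n-2}\sqrt{M^2-n}$.

The idea of the lower bound is as follows. We bring the system to a situation in which several possible errors are simultaneously extremal, one for each coordinate. Then we offer a weak measurement. The design must keep each of these errors from growing, without knowing how the plant will move next. The resulting inequalities force its response to the measurement to be exponentially large.

### 4.1. An auxiliary result

We work in $\mathbb R^d$. A *sign matrix* is a diagonal matrix with entries $\pm1$. A *merging map* is a linear map $\Pi$ such that, for some $j$,

$$\Pi\mathbf e_i=\mathbf e_i\quad(i\le j),\qquad\Pi\mathbf e_i\in\{0,\mathbf e_j,-\mathbf e_j\}\quad(i>j).$$

Thus $\Pi^2=\Pi$ and $\|\Pi\|_1=1$. Put $\mathcal G=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. For a column $g$ and a row $c$,

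$$e^{gc}=I+\chi(cg)\,gc,\qquad\text{where }\chi(\tau)=\frac{e^\tau-1}{\tau},\quad\chi(0)=1.$$

**Lemma 3.** Let $\rho,\varepsilon>0$. Let $\mathcal A$ be a family of finite tuples of vectors in $\mathbb R^d$ that contains the empty tuple and has the following properties.

**(H1)** For each $k$, its $k$-tuples form a compact set. The family is closed under deleting an entry and under appending any $\rho\mathbf e_j$.

**(H2)** It is closed under applying one sign matrix, or one merging map, to all entries of a tuple.

**(H3)** For each $(v_1,\dots,v_k)\in\mathcal A$ and each row $c$ with $|c|_\infty\le\varepsilon$, there is $l\in\mathbb R^d$ such that

$$\big(e^{gc}(I-lc)v_1,\ \dots,\ e^{gc}(I-lc)v_k,\ -e^{gc}l\big)\in\mathcal A\qquad\text{for all }g\in\mathcal G.\tag{4.1}$$

Then $Q:=\max\{\tau:(\tau\mathbf e_1)\in\mathcal A\}$ is at least $9^{d-1}$.

*Proof.* Fix $\eta>0$ and write $E_j=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_j)$.

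*Step 1: extremal vectors.* We construct numbers $p_j>0$ and vectors $v_j\in E_j$ with positive $j$-th coordinate, such that $v_j$ maximizes

$$\phi_j(x)=p_jx_j-\sum_{i<j}p_ix_i\qquad\text{on}\qquad X_j=\{x\in E_j:(v_1,\dots,v_{j-1},x)\in\mathcal A\},$$

with maximum value $Q_j=Q+(j-1)\eta$.

Take $p_1=1$ and $v_1=Q\mathbf e_1$, noting that $Q\ge\rho$. Suppose that $j\ge2$ and that the earlier choices have been made. The set $X_j$ is compact and contains $\rho\mathbf e_j$. Hence

$$H(p)=\max_{x\in X_j}\Big(px_j-\sum_{i<j}p_ix_i\Big)$$

is continuous and tends to infinity with $p$.

We claim that $H(0)\le Q_{j-1}$. Given $x\in X_j$, delete $v_{j-1}$ from its tuple, project onto $E_{j-1}$, and change the sign of coordinate $j-1$. These operations preserve $\mathcal A$ and fix $v_1,\dots,v_{j-2}$. They produce $x'\in X_{j-1}$ with $\phi_{j-1}(x')=-\sum_{i<j}p_ix_i$, which proves the claim.

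Choose $p_j>0$ with $H(p_j)=Q_j$, and let $v_j$ be a maximizer. Its $j$-th coordinate is positive because $H(p_j)>H(0)$.

*Step 2: one inequality from each extremal vector.* Let $\Lambda$ be the set of $(c,l)$, with $|c|_\infty\le\varepsilon$, for which (4.1) holds for the tuple $(v_1,\dots,v_d)$. By (H1) it is closed, and the choice $g=0$ shows that it is bounded.

Suppose $(c,l)\in\Lambda$ with $c_1=\dots=c_{j-1}=0$ and $c_j>0$. Then $cv_i=0$ for $i<j$, and $\mu=cv_j>0$. Take $g=\mathbf e_j$ in (4.1). The first $j-1$ entries are unchanged, and the $j$-th becomes

$$v_j-\mu l+\mu\,\chi(c_j)(1-cl)\,\mathbf e_j.$$

Delete the later entries. Then apply the merging map that fixes $E_j$ and sends $\mathbf e_i$ to $-\operatorname{sgn}(l_i)\mathbf e_j$ for $i>j$. This shows that $X_j$ contains

$$v_j-\mu\sum_{i\le j}l_i\mathbf e_i+\mu\Big(\sum_{i>j}|l_i|+\chi(c_j)(1-cl)\Big)\mathbf e_j.$$

Since $v_j$ maximizes $\phi_j$ on $X_j$, we conclude that

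$$\sum_{i<j}p_il_i\le p_j\Big(l_j-\sum_{i>j}|l_i|-\chi(c_j)(1-cl)\Big).\tag{$I_j$}$$

*Step 3: all the inequalities at once.* We prove the following by induction on $j=0,\dots,d$. For every $c$ with $|c|_\infty\le\varepsilon$ and $c_1=\dots=c_j=0$, there is $l$ such that $(c,l)\in\Lambda$ and $(I_1),\dots,(I_j)$ hold.

The case $j=0$ is (H3). For the inductive step, apply the case $j-1$ to $c+\tau\mathbf e_j^T$, where $0<\tau\le\varepsilon$. By Step 2, the pair obtained also satisfies $(I_j)$. Now let $\tau\downarrow0$ along a sequence for which $l$ converges. The conclusion follows because $\Lambda$ is compact and the inequalities are closed conditions on $(c,l)$.

For $j=d$ we obtain $(0,l)\in\Lambda$ with

$$S_{j-1}\le p_j(l_j-U_j),\qquad1\le j\le d,\tag{4.2}$$

where $S_j=\sum_{i\le j}p_il_i$ and $U_j=1+\sum_{i>j}|l_i|$.

By (4.1), $-l\in X_d$. Changing the sign of the last coordinate preserves $X_d$, and $\phi_d$ takes the value $S_d$ at the resulting vector. Hence

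$$S_d\le Q_d.\tag{4.3}$$

*Step 4: the factor nine.* The case $j=1$ of (4.2) gives $S_1=l_1\ge U_1>0$. By induction, $l_j>U_j$ and $S_j>0$ for $j\ge2$.

For such $j$, put $x=l_j/U_j>1$. Then $U_{j-1}=(1+x)U_j$, and (4.2) gives $p_jl_j\ge S_{j-1}\,x/(x-1)$. Consequently

$$\frac{S_j}{U_j}\ \ge\ \frac{(x+1)(2x-1)}{x-1}\,\frac{S_{j-1}}{U_{j-1}}
=\Big(9+\frac{2(x-2)^2}{x-1}\Big)\frac{S_{j-1}}{U_{j-1}}.\tag{4.4}$$

Since $U_d=1$, we get $S_d\ge9^{d-1}$. Combine this with (4.3) and let $\eta\downarrow0$. ∎

**Remark 2.** For $d=n$, the identities (3.2) say that $l_j=a_j$, $p_j=\theta_j$ give equality in (4.2) and (4.4), with $x=2$. This is why the two bounds meet. The factor in (4.4) equals $1+2x^2/(x-1)$. The same function gives the ratio $9$ of the doubling strategy in the linear search problem [3].

### 4.2. A family of examples

Let $d=n$. Fix $0<N<M$, and choose $\varepsilon>0$ with $e^{2\varepsilon}\max\{\sqrt n,N\}\le M$. We use two kinds of blocks of coefficients.

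A *merging block* $(\Pi,\lambda)$, with $\lambda>0$, lasts one time unit. It has $A=\lambda(\Pi-I)$ and $C=0$.

A *measuring block* $(c,g)$, with $|c|_\infty\le\varepsilon$ and $g\in\mathcal G$, has three stages:

| Stage | Duration | $A$ | $C$ |
|---|---|---|---|
| measurement | $1$ | $0$ | $c/N$ |
| pause | $h$ | $0$ | $0$ |
| motion | $1$ | $gc$ | $0$ |

A *word* $w$ is a finite sequence of blocks, of total duration $T_w$. Let $(A_w,C_w)$ follow these blocks on $[0,T_w)$. At all other times put

$$A_w=-\operatorname{diag}(1,\dots,n),\qquad C_w=(1,\dots,1).$$

**Lemma 4.** For every word $w$, the pair $(A_w-\beta I,C_w)$ belongs to $\mathcal U_n(M)$.

*Proof.* Every interval of length $T_w+2$ contains a unit interval on which the pair is a fixed observable time-invariant pair. Since the coefficients are bounded, the observability Gramians over windows of this length are bounded above and below by positive multiples of $I$. So the pair is UCO.

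Let $L_0=Ng$ during the measurement stage of each block $(c,g)$, and let $L_0=0$ otherwise. This gain anticipates $g$. Let $\Psi_0$ be the transition matrix of $A_w-L_0C_w$.

- Inside a measuring block, $\Psi_0(t,s)=e^{\tau gc}$ with $|\tau|\le1$, so $\|\Psi_0(t,s)\|_1\le e^\varepsilon$. Across the whole block it is the identity.
- Inside a merging block, $\Psi_0(t,s)$ is a convex combination of $I$ and $\Pi$. It is therefore an $\ell^1$ contraction.
- Outside $[0,T_w]$ it is also an $\ell^1$ contraction.

An interval $[s,t]$ covers at most two blocks partially, so

$$\|\Psi_0(t,s)\|_1\le e^{2\varepsilon},\qquad s\le t.\tag{4.5}$$

It follows that $\|\Psi_0(t,s)\|\le e^{2\varepsilon}\sqrt n\le M$ and $|\Psi_0(t,s)L_0(s)|\le e^{2\varepsilon}N\le M$. The shift by $-\beta I$ supplies the factor $e^{-\beta(t-s)}$. ∎

### 4.3. Proof of the main result

Statement i) follows from Proposition 1 ii) and Theorem 1. We prove ii) and iii) first for $\delta=0$.

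*Proof of ii).* Let $L_w$ be the gain that the design assigns to $(A_w-\beta I,C_w)$. Let $\Psi_w$ be the transition matrix of $A_w-L_wC_w$. By hypothesis, $\|\Psi_w(t,s)\|\le K$ for $s\le t$, and $|\Psi_w(t,s)L_w(s)|\le K$ for almost all $s\le t$.

Each measurement is followed by a pause of length $h$. The gain during that measurement is therefore independent of the vector $g$ of its block and of all later blocks. At the other times in $[0,T_w)$ the gain does not affect $\Psi_w$, because $C_w=0$.

Let $\mathcal E(w)$ consist of the vectors

$$\frac1N\Psi_w(T_w,s)x\qquad(0\le s\le T_w,\ |x|\le1),\tag{4.6}$$

$$\pm\frac1N\int_J\Psi_w(T_w,s)L_w(s)\,ds\qquad(J\text{ a measurement stage of }w).\tag{4.7}$$

All of them have norm at most $K/N$. By the preceding paragraph, if $w'$ extends $w$, then $\Psi_{w'}(T_{w'},T_w)$ maps $\mathcal E(w)$ into $\mathcal E(w')$.

Call a tuple *basic* if it has the form $(Sv_1,\dots,Sv_k)$, where $S$ is a sign matrix and all the $v_i$ belong to the same set $\mathcal E(w)$. Let $\mathcal A$ consist of all limits of basic tuples. We check the hypotheses of Lemma 3.

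Property (H1) holds with $\rho=1/N$, by taking $s=T_w$ in (4.6).

For (H2), invariance under sign matrices is immediate. Given a basic tuple and a merging map $\Pi$, the map $S\Pi S$ is also a merging map. Append the block $(S\Pi S,\lambda)$ to $w$. This gives the basic tuple with entries $e^{\lambda(\Pi-I)}Sv_i$, which tend to $\Pi Sv_i$ as $\lambda\to\infty$. The property extends to limits of basic tuples by continuity.

For (H3), take a basic tuple and append the measuring block $(cS,Sg)$ to $w$. Write $\Psi$ and $L$ for the transition matrix and gain of the extended word, and put

$$l'=\frac1N\int_{T_w}^{T_w+1}\Psi(T_w+1,s)L(s)\,ds.$$

This vector does not depend on $g$, and $|l'|\le K/N$. During the new measurement, $\partial_s\Psi(t,s)=\Psi(t,s)L(s)\,cS/N$. Hence

$$\Psi(T_w+1,T_w)=I-l'cS.$$

The rest of the block has transition matrix $Se^{gc}S$. Put $l=Sl'$, and use (4.7) for the last entry. We see that

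$$\big(e^{gc}(I-lc)Sv_1,\dots,e^{gc}(I-lc)Sv_k,\,-e^{gc}l\big)$$

is basic for every $g\in\mathcal G$. For a limit of basic tuples, pass to a subsequence along which the bounded vectors $l$ converge. This proves (H3).

Lemma 3 gives $K/N\ge9^{n-1}$. Letting $N\uparrow M$ proves ii).

*Proof of iii).* We add one state that plays the role of measurement noise. Let $d=n-1$ and write the state as $x=(x',\nu)\in\mathbb R^d\times\mathbb R$. Fix $0<N<\sqrt{M^2-n}$. Choose $\varepsilon>0$ small and $\lambda_0$ large, so that $N'=N/(1-e^{-\lambda_0})$ satisfies

$$e^{4\varepsilon}(d+N'^2)+1\le M^2.\tag{4.8}$$

We modify the blocks as follows.

- A merging block has $A=\operatorname{diag}(\lambda(\Pi-I),0)$.
- A measuring block has an additional parameter $\lambda\ge\lambda_0$. Its measurement stage has $C=(c/N,\,1)$, and its motion stage has $A=\operatorname{diag}(gc,-\lambda)$.

The new pairs are UCO as before. To bound their constant, take $L_0=(Ng,0)$ during measurements and $L_0=0$ otherwise. Along a solution of $\dot x=(A_w-L_0C_w)x$, the quantity $|\nu|$ is nonincreasing. Between consecutive measurements it is multiplied by at most $e^{-\lambda_0}$. The component $x'$ satisfies the equation of Lemma 4 in dimension $d$, with forcing $-Ng\nu$ during measurements. By (4.5),

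$$|x'(t)|\le e^{2\varepsilon}\big(\sqrt d\,|x'(s)|+N'|\nu(s)|\big),\qquad|\nu(t)|\le|\nu(s)|.$$

The Cauchy–Schwarz inequality and (4.8) give $\|\Psi_0(t,s)\|\le M$. Also $|\Psi_0(t,s)L_0(s)|\le e^{2\varepsilon}N\le M$. So these pairs belong to $\mathcal U_n(M)$.

Now define $\mathcal E(w)$ by (4.6) alone. Its vectors have norm at most $K/N$ under the hypothesis of iii). Define basic tuples using the matrices $\operatorname{diag}(S,1)$. Let $\mathcal A$ consist of those limits of basic tuples whose entries all lie in $\mathbb R^d\times\{0\}$, which we identify with $\mathbb R^d$. Properties (H1) and (H2) hold as before.

For (H3), let $(v_1,\dots,v_k)\in\mathcal A$ be the limit of a sequence of basic tuples. Add the entry $\mathbf e_n/N$ to each of them, and append the block $(cS,Sg,\lambda)$ to the corresponding word. After conjugation by $\operatorname{diag}(S,1)$, the new measurement has a transition matrix of the form

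$$P=I-\tilde l\,(c,\,N),\qquad\tilde l\in\mathbb R^n,$$

where $\tilde l$ is independent of $g$ and $\lambda$. Since $P\mathbf e_n=\mathbf e_n-N\tilde l$ and $\|P\|\le K$, the vectors $\tilde l$ are bounded. Pass to a subsequence along which they converge, and let $l$ consist of the first $d$ coordinates of the limit.

In this limit, the first $d$ coordinates of the entries after the measurement are

$$(I-lc)v_1,\ \dots,\ (I-lc)v_k,\ -l.$$

The motion stage applies $\operatorname{diag}(e^{gc},e^{-\lambda})$. Letting $\lambda\to\infty$ removes the last coordinates and gives (4.1).

Lemma 3 yields $K/N\ge9^{n-2}$. Letting $N\uparrow\sqrt{M^2-n}$ proves iii).

*The case $\delta>0$, $h=0$.* Fix $\sigma>0$. Run the $i$-th block of every word $2^{i+1}/\sigma$ times faster, multiplying its $A$ and $C$ by that factor. The values of $L_0$ are unchanged, and the transition matrices are only reparametrized. The pairs therefore remain in $\mathcal U_n(M)$, and every word now fits in $[0,\sigma]$.

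Replace the integrals over measurement stages by averages. The preceding proofs then apply with $Ke^{\delta\sigma}$ in place of $K$. Let $\sigma\downarrow0$. ∎

### 4.4. A counterexample

Theorem 2 i) assumes that a good gain exists. This assumption cannot be replaced by NUCO as defined in [6, Definition 8]. That definition requires bounds on the two observability Gramians over $[t,t+\sigma]$ only for $\sigma\ge\sigma_0(t)$. Both the function $\sigma_0$ and the dependence of the bounds on $\sigma$ are arbitrary.

**Example 1.** Consider

$$\dot x_1=e^{-t^2}x_2,\qquad\dot x_2=0,\qquad y=x_1.$$

Both Gramians are positive definite on every nontrivial interval and depend continuously on its endpoints. Take $\sigma_0(t)=1+|t|$. For a given $\sigma$, the relevant values of $t$ form a compact set, on which the eigenvalues have positive lower and upper bounds. So the system is NUCO, with all nonuniformity exponents equal to zero.

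For every gain, the constant function $z=\mathbf e_2$ solves $\dot z=(A-LC)z-e^{-t^2}\mathbf e_1$. Estimate (1.4) would then imply

$$1\le Me^{-\beta t}\Big(1+\int_0^\infty e^{(\beta+\delta)\tau-\tau^2}d\tau\Big)\qquad\text{for all }t\ge0,$$

which is impossible. Thus the system is not NUED, and [6, Theorem 9] needs an additional hypothesis.

## 5. Conclusions

Requiring an observer gain to be causal costs nothing in the decay rate or in the nonuniformity exponent. When the noise response is included, with unit weight, and $M>\sqrt n$, it costs exactly the factor $9^{n-1}$ in the constant. This loss is already present among Kalman's uniformly completely observable systems, and no deterministic causal method avoids it.

Three questions remain open here. For the transition matrix alone and large $M$, our two bounds differ by a factor of about $9$. The range $1<M\le\sqrt n$ is not covered by the lower bound. Finally, the examples are chosen in response to the design, so the argument does not apply to randomized designs.
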